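\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\spec}{\mathrm{sp}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Adversarial Perturbations for Random Convolutional ReLU Networks via Sign Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that random convolutional ReLU networks of constant depth have adversarial examples at distance $O(\|x\|/\sqrt N)$ from any given input $x\in\reals^N$ whose pixels have equal norm. This rate is optimal. No relation between the widths of the layers is needed, strides are allowed, and the direction of the perturbation is explicit and independent of the input. This improves the ReLU theorem of Daniely \cite{D}. Daniely and Mehalel \cite{DM} obtained this rate for smooth activations, stride one and widths of bounded growth. For stride one we also prove their conjecture on gradient steps in ReLU networks, for inputs without small pixels, and we treat networks of polynomial depth.
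\end{abstract}

\section{Introduction}
The prediction of a neural network can often be changed by a tiny perturbation of its input \cite{Sz}. For random fully connected networks of constant depth this is well understood. On inputs of dimension $N$, a gradient step of length about $\|x\|/\sqrt N$ changes the sign of the output \cite{DS,BCGT,BBC,MW}.

Convolutional networks are harder to analyze, because each weight is used many times. Suppose the input has $n$ pixels and $d$ channels, so that $N=nd$. Daniely \cite{D} treated ReLU networks of constant depth in which the input and all hidden layers have $\omega(\log N)$ channels. Using isoperimetry on $\mathbb{SO}(d)$, he proved that adversarial examples exist at distance $\tau\|x\|_\spec/\sqrt d$ for $\tau=\omega(\log d)$, where $x$ is viewed as a $d\times n$ matrix. Relative to $\|x\|$, this is never below $1/d$, however many pixels there are. Daniely and Mehalel \cite{DM} reached distance $O(\|x\|/\sqrt N)$ with a gradient step. They assume a $C^2$ activation, stride-one convolutions over an abelian group, $\Omega(\log n)$ channels in the input and the hidden layers, and channel numbers that grow by at most a constant factor per layer. They conjecture that their theorem also holds for ReLU.

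We make three contributions.
\begin{enumerate}
\item We obtain distance $O(\|x\|/\sqrt N)$ for all the ReLU networks of \cite{D}, and for many others, including networks with one or three input channels. A single direction, the product of the weight matrices, works for most inputs at once.
\item For ReLU networks with the architectures of \cite{DM}, and inputs without small pixels, we find the limit law of the distance to the decision boundary. A gradient step attains this distance.
\item For wide networks of stride one we keep the rate $\|x\|/\sqrt N$ up to depth $o(\sqrt N)$. For fully connected networks this range of depths is sharp up to a factor $\sqrt{\log N}$.
\end{enumerate}
The first result rests on the fact that ReLU is a linear function plus an even one. Negating all the weights that enter or leave a channel preserves the product of the weight matrices, and negates the even part of that channel. So along the direction of this product the linear parts add up, while the even parts get independent random signs.

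The argument does not apply to odd activations such as $\tanh$, for which we add nothing to \cite{D,DM}. We also leave open whether the gradient itself works for all widths and all inputs.

\subsection{Related Work}
The theorem of Bartlett, Bubeck and Cherapanamjeri \cite{BBC} on fully connected networks allows depth $l=O(\log d/\log\log d)$ and loses a factor $C^l$ in the distance. They show that some networks of polynomial depth are nearly constant, and ask what happens in between. Our third result answers this for wide networks. Lower bounds on the distance at infinite width appear in \cite{DKL}.

Input-independent perturbations were found experimentally in \cite{MFFF}, and are known to exist in some trained two-layer networks \cite{MYV}. Our direction is what the linear backpropagation heuristic of Guo, Li and Chen \cite{GLC} gives when applied to all layers.

Several of our tools have precedents. Applying a random symmetry and conditioning on the original network is the strategy of \cite{D}, with a different group. Sign symmetry is used in \cite{BBC} to describe the gradient at a point. Our comparison with scalar Gaussian matrices follows the use of Wick's formula in \cite{HT,Bu}. The second result combines operator norm bounds, as in \cite{DM}, with a count of the neurons that change state, as in \cite{ALS,BCGT}. The third uses Gaussian conditioning, as in \cite{MW}. Its converse uses the known decay of angles at rate $1/l$ \cite{HDR,MP}.

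\section{Setting}
\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\spec$ for the spectral norm. For a random matrix or scalar $P$, let $\|P\|_{L^q}=(\E\|P\|_\spec^q)^{1/q}$. A signal $x\in(\reals^d)^n$ has pixels $x(t)\in\reals^d$ and channels $x_c\in\reals^n$. A linear map $B$ between signals has blocks $B_{ic}$ indexed by channels, block rows $B_{i\cdot}$ and block columns $B_{\cdot c}$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsubsection*{Convolutional Networks}
A network of depth $l\ge2$ has $n_j$ positions and $d_j$ channels in layer $j$, where $(n_0,d_0)=(n,d)$ and $n_l=d_l=1$. Layer $j\ge1$ has a filter size $w_j$ and injective maps $\iota_{j,1},\ldots,\iota_{j,w_j}:[n_j]\to[n_{j-1}]$, whose values at each position are distinct. The layers of stride $s$ in \cite{D} are the case $\iota_{j,r}(t)=(t-1)s+r$. Multidimensional convolutions, convolutions over any finite group and fully connected layers are also included. We put
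\[
N=nd,\qquad m=\min_{1\le j<l}d_j,\qquad w=\max_{1\le j\le l}w_j .
\]
The network has {\em stride one} if $n_1=\cdots=n_{l-1}=w_l=n$. In that case the maps $\iota_{j,r}$ with $j<l$ are permutations.

Define the matrix $S_{j,r}$ by $(S_{j,r}h)(t)=h(\iota_{j,r}(t))$, so that $S_{j,r}S_{j,r}^\top=I$. The influence of each position on the output is recorded by
\[
\Pi_l=1,\qquad \Pi_{j-1}=\frac1{w_j}\sum_rS_{j,r}^\top\Pi_jS_{j,r}.
\]
These are nonnegative diagonal matrices of trace one. A diagonal entry of $w_j\Pi_{j-1}$ is a sum of at most $w_j$ distinct entries of $\Pi_j$. Hence $\|\Pi_0\|_\spec\le1/w$. The {\em scale} of an input is
\[
\rho(x)=\Big(\frac1d\sum_t\Pi_0(t,t)\|x(t)\|^2\Big)^{1/2}\le\|x\|_\infty .
\]
We have $\rho(x)=\|x\|/\sqrt N$ if all pixels have the same norm. For stride one this holds for every $x$.

\subsubsection*{Random Convolutional Networks}
We use Xavier weights. For each {\em edge} $e=(j,i,c)$, where $i\in[d_j]$ and $c\in[d_{j-1}]$, let
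\[
\Gamma_e=\frac1{\sqrt{w_j}}\sum_{r=1}^{w_j}g_{e,r}S_{j,r},\qquad (A_j)_{ic}=\frac{\Gamma_e}{\sqrt{d_{j-1}}},
\]
with independent standard Gaussians $g_{e,r}$. The network with activation $\sigma$ is $f=z^l$, where $z^1(x)=A_1x$ and $z^{j+1}(x)=A_{j+1}\sigma(z^j(x))$. The definitions give
\begin{equation}\label{eq:mean}
\E\, A_j^\top\frac{I\otimes\Pi_j}{d_j}A_j=\frac{I\otimes\Pi_{j-1}}{d_{j-1}},
\end{equation}
where $I\otimes\Pi_j$ applies $\Pi_j$ to every channel.

We call $\sigma$ {\em ReLU-like} if $\sigma(u)=\alpha(u+\phi(u))$, where $\alpha>0$ and $\phi$ is even and $\lambda$-Lipschitz with $\phi(0)=0$. Examples are ReLU, leaky ReLU, GELU, SiLU, and softplus shifted to vanish at zero. We write $X\lesssim Y$ if $X\le C_\lambda^lY$ for a constant $C_\lambda$ that depends only on $\lambda$. For ReLU itself we use the normalization $\sigma(u)=\sqrt2\max(u,0)$, which does not affect the sign of $f$.

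\section{Main Results}
Our main theorem concerns the direction
\[
v=(A_lA_{l-1}\cdots A_1)^\top\in(\reals^d)^n .
\]
It is computed by one backward pass that ignores the activations.

\begin{theorem}\label{thm:main}
Let $f$ be a random convolutional network with a ReLU-like activation, and let
\[
\eta=\sqrt{\frac{\log(2n)}m}+\frac1{dw}.
\]
Fix $\tau,\rho>0$ and put $\xi=\tau\rho v/2$. For every fixed input $x$ with $\rho(x)\le\rho$, with probability at least $1-2e^{-\tau^2/C_\lambda^l}-C_\lambda^l\eta$,
\[
\|\xi\|\le\tau\rho\qquad\text{and}\qquad f(x-\xi)<0<f(x+\xi).
\]
\end{theorem}

Under the hypotheses of \cite[Theorem 3.2]{D} we have $\eta=o(1)$ and $\rho(x)=\|x\|/\sqrt N$. So the distance found there shrinks by the factor $\sqrt n\|x\|_\spec/\|x\|$, which lies between $\sqrt{\max(1,n/d)}$ and $\sqrt n$. In addition, success probability $1-o(1)$ now requires only $\tau\to\infty$, in place of $\tau=\omega(\log d)$. The number of input channels may be constant, provided that some layer, such as the last, reads many positions.

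The perturbation $\xi$ does not depend on $x$. Take any distribution on $[-1,1]^N$, set $\rho=1$, and let $\beta$ be the failure probability in the theorem. By Markov's inequality, with probability $1-\sqrt\beta$ the same pair $\pm\xi$, of norm at most $\tau$, works for a $1-\sqrt\beta$ fraction of the inputs.

The next theorem shows that the rate in Theorem \ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:grad}
Fix $l$. Consider a sequence of random ReLU networks of stride one with $m\to\infty$ and $d_j+\log n=O(d_{j-1})$ for $1\le j<l$. Let the inputs $x\ne0$ satisfy $\min_t\|x(t)\|=\Omega(\|x\|/\sqrt n)$, and let $g$ be a standard Gaussian. Then
\[
\frac{\sqrt N}{\|x\|}\inf\{\|\xi\|:\mathrm{sign}f(x+\xi)\ne\mathrm{sign}f(x)\}\longrightarrow|g|\quad\text{in distribution.}
\]
For fixed $\tau>0$, a step of length $\tau\|x\|/\sqrt N$ in the direction $-f(x)\nabla f(x)$ reverses the sign of $f$ with probability tending to $\Pr(|g|<\tau)$.
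\end{theorem}

The architectures of \cite{DM} satisfy these hypotheses as $n\to\infty$. Their conjecture asks for a gradient step of length $O(1)$ that succeeds with probability $0.95$ when $\|x\|_\infty\le1$. Taking $\tau=2$ proves it for the inputs above. Some condition on the input is needed, since a ReLU network need not be differentiable where a patch vanishes.

Our last two results concern large depth.

\begin{theorem}\label{thm:deep}
Let $f$ be a random ReLU network of stride one with $m\ge d$. Put $K=1+ld/m$ and $\gamma=l/\sqrt N+\sqrt{l^3/m}$. Fix $\tau\ge1$ and an input $x\neq0$ whose pixels have equal norm. With probability at least $1-C/\tau-C\sqrt{\tau K\gamma}$ there is $\xi$ such that
\[
\|\xi\|\le\tau\sqrt K\,\frac{\|x\|}{\sqrt N}\qquad\text{and}\qquad f(x-\xi)<0<f(x+\xi).
\]
\end{theorem}

\begin{theorem}\label{thm:toodeep}
Fix $d$ and $l$. Let $f$ be a random fully connected ReLU network ($n=1$) with all hidden widths equal to $m$. As $m\to\infty$, the probability that $f$ has constant sign on $\reals^d\setminus\{0\}$ is at least $1-C(d\log(l)/l^2)^{1/4}-o(1)$.
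\end{theorem}

Thus sufficiently wide fully connected networks have adversarial examples at distance $O(\|x\|/\sqrt d)$ when $l=o(\sqrt d)$, and assign the same label to all nonzero inputs when $l=\omega(\sqrt{d\log d})$.

\section{Moment inequalities for random convolutions}\label{sec:moments}
This section bounds moments of linear convolutional networks by those of fully connected ones.

A {\em word} is a product of matrices, each of which is some $\Gamma_e$, some $\Gamma_e^\top$, or a fixed matrix of spectral norm at most one. A {\em positive polynomial} $P$ is a formal linear combination of words with nonnegative coefficients. Its {\em scalar version} $P^\circ$ is obtained by replacing each fixed matrix by $1$, and both $\Gamma_e$ and $\Gamma_e^\top$ by $g_e$, where the $g_e$ are independent standard Gaussians. For block matrices we apply $\circ$ to each block. For example, $A_j^\circ$ is a $d_j\times d_{j-1}$ matrix of independent centered Gaussians of variance $1/d_{j-1}$.

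\begin{lemma}\label{lem:wick}
Let $P_1,\ldots,P_q$ be positive polynomials whose product is defined, and let $I\subseteq[q]$. Put $\bar P_i=P_i-\E P_i$ for $i\in I$ and $\bar P_i=P_i$ otherwise. Define $\bar P_i^\circ$ from $P_i^\circ$ in the same way. Then
\[
\|\E\,\bar P_1\cdots\bar P_q\|_\spec\le\E\,\bar P_1^\circ\cdots\bar P_q^\circ .
\]
In particular, if $P$ is a symmetric $k\times k$ positive polynomial and $q$ is even, then
\[
\|P\|_{L^q}\le k^{1/q}\|P^\circ\|_{L^q},\qquad\|P-\E P\|_{L^q}\le k^{1/q}\|P^\circ-\E P^\circ\|_{L^q}.
\]
\end{lemma}
\begin{proof}
By the triangle inequality we may assume that each $P_i$ is a word. Consider the perfect matchings $M$ of the random letters of $P_1\cdots P_q$ in which matched letters belong to the same edge. Wick's formula gives $\E P_1\cdots P_q=\sum_MV(M)$. Here $V(M)$ is the average, over a choice of one index $r$ for each pair, of the product in which the two letters of the pair are replaced by $S_{j,r}$ or its transpose, as appropriate. Thus $\|V(M)\|_\spec\le1$. The scalar versions satisfy the same formula with $V(M)=1$.

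Replacing $P_i$ by $\E P_i$ restricts the sum to the matchings that match $P_i$ entirely within itself. By inclusion--exclusion, $\E\bar P_1\cdots\bar P_q$ is the sum of $V(M)$ over the matchings in which this happens for no $i\in I$. Likewise, $\E\bar P_1^\circ\cdots\bar P_q^\circ$ is the number of these matchings. This proves the first claim. The others follow from $\E\|P\|_\spec^q\le\tr\E P^q\le k\|\E P^q\|_\spec$, applied to $P$ and to $P-\E P$.
\end{proof}

For the rest of this section assume that $\eta\le1/2$. Let $p$ be the least even integer with $p\ge\log(2n)$, and let $\delta=\sqrt{p/m}$. Then $n^{1/p}\le3$, $p\le4\log(2n)\le m$ and $\delta\le2\eta$.

We need a few scalar facts. Let $X=\sum_i\omega_ig_i^2$, with $\omega_i\ge0$ and independent standard Gaussians $g_i$. Gaussian integration by parts gives $\E X^q\le(\|\omega\|_1+2(q-1)\|\omega\|_\infty)\E X^{q-1}$ for integers $q\ge1$. Therefore
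\begin{equation}\label{eq:quad}
\|X\|_{L^q}\le\|\omega\|_1+2q\|\omega\|_\infty .
\end{equation}
Write $\chi_k$ for an average of $k$ squared standard Gaussians. Factors in a product of such variables are taken independent. By \eqref{eq:quad}, $\|\chi_k\|_{L^8}\le17$ for all $k$. For $k\ge m$ we have $\|\chi_k\|_{L^p}\le3$, and Bernstein's inequality gives $\|\chi_k-1\|_{L^p}\le C\delta$. Telescoping yields
\begin{equation}\label{eq:prod}
\|\chi_{d_j}\cdots\chi_{d_k}-1\|_{L^p}\lesssim\delta\qquad(1\le j\le k<l).
\end{equation}
Let $B^{k,j}=A_k\cdots A_{j+1}$. By rotation invariance, for fixed unit vectors $u,u'$ we have the equalities in distribution
\begin{equation}\label{eq:chi}
\|(B^{k,j})^\circ u\|^2\sim\frac{d_k}{d_j}\chi_{d_{j+1}}\cdots\chi_{d_k},\qquad
\|u'^\top(B^{k,j})^\circ\|^2\sim\chi_{d_j}\cdots\chi_{d_{k-1}}.
\end{equation}
Put $b^j=(B^{l,j})^\top$, so that $b^0=v$ and $b^l=1$. Define
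\[
H^{k,j}=(B^{k,j})^\top\frac{I\otimes\Pi_k}{d_k}B^{k,j},\qquad
\Sigma_j=\frac1{w_{j+1}}\sum_{r,i}S_{j+1,r}^\top b_i^{j+1}(b_i^{j+1})^\top S_{j+1,r}.
\]
Given $A_{j+2},\ldots,A_l$, the channel $b_c^j$ is a function of the block column $(A_{j+1})_{\cdot c}$, and is a centered Gaussian vector with covariance $\Sigma_j/d_j$. It follows by induction that $\E\Sigma_j=\Pi_j$. By \eqref{eq:mean}, $\E H^{k,j}=I\otimes\Pi_j/d_j$.

\begin{lemma}\label{lem:est}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\big\|\sum_i\omega_i(B^{k,j}_{ic})^\top B^{k,j}_{ic}\big\|_{L^p}\le3^{k-j}(\|\omega\|_1+2p\|\omega\|_\infty)/d_j$ for $1\le j<k<l$ and fixed $\omega\in\reals_+^{d_k}$.
\item[(b)] $\|H^{k,j}_{cc}-\Pi_j/d_j\|_{L^p}\lesssim\delta/d_j$ for $1\le j<k<l$.
\item[(c)] $\|\Sigma_j-\Pi_j\|_{L^p}\lesssim\delta$ and $\|\tr\Sigma_j-1\|_{L^p}\lesssim\delta$ for $0\le j<l$.
\item[(d)] $\E\inner{v,H^{k,0}v}\lesssim\eta$ for $1\le k<l$.
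\end{enumerate}
\end{lemma}
\begin{proof}
The matrix in (a), $H^{k,j}_{cc}$ and $\Sigma_j$ are symmetric positive polynomials of size at most $n$. Their scalar versions are distributed, respectively, as
\[
\frac1{d_j}\chi_{d_{j+1}}\cdots\chi_{d_{k-1}}\sum_i\omega_ig_i^2,\qquad
\frac1{d_j}\chi_{d_{j+1}}\cdots\chi_{d_k},\qquad
\chi_{d_{j+1}}\cdots\chi_{d_{l-1}}.
\]
The polynomial $\tr\Sigma_j=\|b^{j+1}\|^2$ has the same scalar version as $\Sigma_j$. So (a)--(c) follow from Lemma \ref{lem:wick}, \eqref{eq:quad} and \eqref{eq:prod}.

For (d), write $H=H^{k,0}$. Since $\E\|v\|^2=1$, we have $\E\inner{v,(\E H)v}\le1/(dw)$. Apply Lemma \ref{lem:wick} to each product $v_c^\top(H_{cc'}-\E H_{cc'})v_{c'}$ and sum over $c,c'$. This gives
\[
\E\inner{v,(H-\E H)v}\le\E\inner{v^\circ,(H^\circ-I/d)v^\circ}\le\big(\E\|v^\circ\|^4\cdot\E\|H^\circ-I/d\|^2\big)^{1/2}.
\]
By \eqref{eq:chi} and \eqref{eq:prod}, $\E\|v^\circ\|^4\lesssim1$, and $\|\inner{u,H^\circ u}-1/d\|_{L^2}\lesssim\delta/d$ for every fixed unit vector $u$. By polarization, each of the $d^2$ entries of $H^\circ-I/d$ has $L^2$ norm $\lesssim\delta/d$. Hence the right-hand side is $\lesssim\delta$.
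\end{proof}

\section{Proof of the Main Results}
\subsection{Proof of Theorem \ref{thm:main}}
We may assume that $\eta\le1/2$, as otherwise there is nothing to prove. Dividing $z^j$ by $\alpha^{j-1}$ preserves the sign of $f$ and brings the network to the form
\begin{equation}\label{eq:net}
z^1(x)=A_1x,\qquad z^{j+1}=A_{j+1}\big(z^j+\phi_j(z^j)\big),\qquad f=z^l,
\end{equation}
where $\phi_j(u)=\alpha^{1-j}\phi(\alpha^{j-1}u)$ is even and $\lambda$-Lipschitz with $\phi_j(0)=0$. The following lemma says that $f$ has slope close to one along $v$, from any base point and at any scale.

\begin{lemma}\label{lem:linear}
Let $\eta\le1/2$. For the network \eqref{eq:net}, every fixed input $x$ and every $s\in\reals$,
\[
\E(\|v\|^2-1)^2\lesssim\eta,\qquad\E\big(f(x+sv)-f(x)-s\big)^2\lesssim\eta s^2 .
\]
\end{lemma}

We prove it in Section \ref{sec:linear}, and deduce the theorem here. Let $s=\tau\rho/2$. By Markov's inequality, outside an event of probability $\lesssim\eta$ we have $\|v\|\le2$ and $|f(x\pm sv)-f(x)\mp s|<s/2$. So it suffices to show that $|f(x)|<s/2$ with the required probability.

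Let $q_j=d_j^{-1}\sum_c\inner{z_c^j(x),\Pi_jz_c^j(x)}$, and let $\mu_j$ be its mean given $A_1,\ldots,A_{j-1}$. By \eqref{eq:mean}, $\mu_1=\rho(x)^2$ and $\mu_{j+1}\le(1+\lambda)^2q_j$. The channels $z_c^j(x)$ are conditionally i.i.d.\ centered Gaussian vectors, so $q_j$ has conditional variance at most $2\mu_j^2/d_j$. Hence, outside an event of probability $2l/m\lesssim\eta$, we have $q_j\le2\mu_j$ for all $j<l$, and so $\mu_l\lesssim\rho^2$. Given the hidden layers, $f(x)$ is a centered Gaussian of variance $\mu_l$. The Gaussian tail bound finishes the proof. \qed

\subsection{Propagation of norms in ReLU networks}
The other three theorems concern ReLU networks of stride one. Fix an input $x$ with no zero pixel. Put $h_t^0(y)=y(t)/\sqrt d$ and $h_t^j(y)=\sigma(z^j(y)(t))/\sqrt{d_j}$ for $1\le j<l$.

Let $F=(F_t^j)$ be a family of vectors or matrices, where $F_t^j$ has $d_j$ rows. Its {\em patch} $\hat F_t^j$ is obtained by stacking $w_j^{-1/2}F^{j-1}_{\iota_{j,r}(t)}$ for $r\in[w_j]$. Then $z_c^j(y)(t)=\inner{g_c,\hat h_t^j(y)}$, where the filters $g_c$ of layer $j$ are independent standard Gaussian vectors. In particular $f=\inner{a,\Phi}$, where $\Phi=\hat h^l_1$ and $a$ is the filter of the last layer.

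We call $F$ a {\em tangent family starting at layer $i$} if $F^i$ is fixed and, for $j>i$, row $c$ of $F_t^j$ is
\[
\sqrt{2/d_j}\;1\{\inner{g_c,\hat h_t^j(x)}>0\}\;g_c^\top\hat F_t^j .
\]
Almost surely, each neuron has either a nonzero preactivation or a zero patch at $x$. By induction on the layer, a hidden neuron with output zero at $x$ has output zero near $x$. Hence the Jacobians $X_t^j$ of $h_t^j$ at $x$ exist and form a tangent family with $\|X_t^0\|=1$. Moreover, $\hat X_t^j=0$ whenever $\hat h_t^j(x)=0$. We write $J=\hat X_1^l$ for the Jacobian of $\Phi$.

\begin{lemma}\label{lem:norms}
Let $m\ge l$. Let $F$ be a tangent family starting at layer $i$, or let $i=0$ and let $F$ be $h(x)$ or $h(y)-h(x)$ for a fixed $y$. Let $\beta$ be a probability vector on $[n]$, and put $Q=\sum_t\beta_t\|F_t^j\|^2$, where $i\le j<l$. There is a probability vector $\beta'$, not depending on $F$ and uniform if $\beta$ is uniform, such that
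\[
\E Q^2\le(1+Cl/m)\mu^2,\qquad\text{where }\mu=\sum_t\beta'_t\|F_t^i\|^2 .
\]
For $F=h(x)$ and $F=X$ we also have $\E Q=\mu$, and so $\mathrm{Var}(Q)\le C\mu^2l/m$.
\end{lemma}
\begin{proof}
Condition on the layers before $j$. Then $Q$ is an average of $d_j$ independent copies of $\sum_t\beta_tV_t(g)$, where $g$ is a standard Gaussian vector, $V_t\ge0$, and
\[
V_t(g)+V_t(-g)\le2\|g^\top\hat F_t^j\|^2 .
\]
For $h(y)-h(x)$ this follows from $(u_+-u'_+)^2+(u_--u'_-)^2\le(u-u')^2$, and in the other cases it is immediate. For $h(x)$ and $X$ equality holds almost surely. Put $Q'=\sum_t\beta_t\|\hat F_t^j\|^2$. Each copy has mean at most $Q'$, with equality in those two cases, and second moment at most $12Q'^2$. Thus $\E Q^2\le(1+12/m)\E Q'^2$. Finally, $Q'$ is a convex combination of the $\|F_t^{j-1}\|^2$, with uniform weights if $\beta$ is uniform, so we can iterate.
\end{proof}

The lemma also applies to the squared norm of a patch, which has the form $Q$.

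\subsection{Proof of Theorem \ref{thm:grad}}
By homogeneity we may assume that $\|x\|^2=N$. We use $O_P$ and $o_P$ for bounds in probability. By Lemma \ref{lem:norms}, $\|\Phi(x)\|=1+o_P(1)$, so $f(x)\to g$ in distribution. Both assertions therefore follow once we show that, for every fixed $\tau$,
\begin{equation}\label{eq:local}
\|\nabla f(x)\|=1+o_P(1),\qquad\sup_{\|\xi\|\le\tau}|f(x+\xi)-f(x)-\inner{\nabla f(x),\xi}|=o_P(1).
\end{equation}

We first bound the layers. Lemma \ref{lem:wick}, applied to the diagonal blocks of $(A_jA_j^\top)^q$, gives
\[
\E\|A_j\|_\spec^{2q}\le n\,\E\tr(A_j^\circ A_j^{\circ\top})^q\le nd_j\,\E\|A_j^\circ\|_\spec^{2q}.
\]
A standard Gaussian $k\times k'$ matrix has $L^{2q}$ norm at most $C(\sqrt k+\sqrt{k'}+\sqrt q)$ \cite[Section 4.4]{V}. Taking $q=d_{j-1}$, we get $\|A_j\|_\spec=O_P(1)$ for $j<l$.

It follows that $\|J\|_\spec^2=O_P(1/(nd_{l-1}))$, while $\|J\|=1+o_P(1)$ by Lemma \ref{lem:norms}. Given $J$, the variable $\|\nabla f(x)\|^2=\|J^\top a\|^2$ has mean $\|J\|^2$ and variance at most $2\|J\|_\spec^2\|J\|^2$. This proves the first part of \eqref{eq:local}.

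For $j<l$ let $\Delta^j=z^j(x+\xi)-z^j(x)$. Then $\|\Delta^j\|=O_P(1)$, uniformly over $\|\xi\|\le\tau$. Let $D_j$ be the diagonal matrix with entries $\sqrt2\cdot1\{z^j(x)>0\}$, and put
\[
\zeta^j=\sigma(z^j(x+\xi))-\sigma(z^j(x))-D_j\Delta^j,\qquad a^j=(A_lD_{l-1}A_{l-1}\cdots D_{j+1}A_{j+1})^\top .
\]
Entrywise $|\zeta^j|\le\sqrt2|\Delta^j|$, and $\zeta^j$ is supported on the set $T_j$ of neurons at which $|z^j(x)|\le|\Delta^j|$. Telescoping and H\"older's inequality give
\begin{equation}\label{eq:tele}
|f(x+\xi)-f(x)-\inner{\nabla f(x),\xi}|=\Big|\sum_{j<l}\inner{a^j,\zeta^j}\Big|\le\sqrt2\sum_{j<l}\|a^j\|_4\,|T_j|^{1/4}\,\|\Delta^j\|.
\end{equation}
Each entry of $a^j$ equals $\inner{a,\hat F_1^l}$ for a tangent family that starts at layer $j$ with a single nonzero entry, equal to $d_j^{-1/2}$. By Lemma \ref{lem:norms} its fourth moment is $O((nd_j)^{-2})$. Hence $\|a^j\|_4^4=O_P(1/(nd_j))$.

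By Lemma \ref{lem:norms} and the assumption on $x$, each patch $\hat h_t^j(x)$ has norm $\Omega(1)$ with probability $1-O(1/m)$. Preactivations are conditionally Gaussian, so the expected fraction of neurons with $|z^j(x)|\le m^{-1/4}$ is $o(1)$. The set $T_j$ contains at most $\sqrt m\|\Delta^j\|^2$ other neurons. So $|T_j|=o_P(nd_j)$ uniformly in $\xi$, and \eqref{eq:tele} gives the second part of \eqref{eq:local}. \qed

\subsection{Proof of Theorem \ref{thm:deep}}
By homogeneity we may assume that $\|x(t)\|^2=d$ for all $t$. We may also assume that $\gamma$ is below a small absolute constant, so that $l^3/m$ is small. Let $G=J^\top J$. We use two estimates whose constants do not depend on the depth.

\begin{lemma}\label{lem:remainder}
Let $u\in\reals^N$ be a standard Gaussian vector independent of the hidden layers, and let $\theta>0$. Then
$\E\|\Phi(x+\theta u)-\Phi(x)-\theta Ju\|^2\le Cl\theta^2(\theta+\sqrt{l/m})$.
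\end{lemma}

\begin{lemma}\label{lem:spectrum}
$\E\|G\|^2\le CK/N$.
\end{lemma}

We first derive the theorem from them. The idea is to choose a direction that is correlated with the gradient but exactly independent of the hidden layers. Since $J$ has at least $N$ rows, we can write $J=UG^{1/2}$, where $U^\top U=I_N$ and $U$ is a function of the hidden layers. Put
\[
u=U^\top a,\qquad\theta=\frac\tau2\sqrt{K/N},\qquad\xi=\theta u .
\]
Given the hidden layers, $u$ is a standard Gaussian vector, so it is independent of them. With $R_\pm=\Phi(x\pm\xi)-\Phi(x)\mp J\xi$ we have
\begin{equation}\label{eq:deep}
f(x\pm\xi)=f(x)\pm\theta\inner{u,G^{1/2}u}+\inner{a,R_\pm}.
\end{equation}

By Lemma \ref{lem:norms}, $\tr G\ge1/2$ except with probability $Cl/m$. H\"older's inequality gives $\tr G^{1/2}\ge(\tr G)^{3/2}/\|G\|$. Given $G$, the variable $\inner{u,G^{1/2}u}$ has mean $\tr G^{1/2}$ and variance $2\tr G$. So when $\tr G\ge1/2$, it falls below half its mean with probability at most $32\|G\|^2$. By Lemma \ref{lem:spectrum}, the event
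\[
\mathcal E=\big\{\|u\|^2\le4N,\ \ \|G\|\inner{u,G^{1/2}u}\ge1/6\big\}
\]
fails with probability at most $C(l/m+K/N)\le C\gamma$. On $\mathcal E$ we have $\|\xi\|\le\tau\sqrt K$.

Given the hidden layers, $a-Uu$ is independent of $u$, and hence of $R_\pm$, and has covariance at most $I$. Therefore $\E\,1_{\mathcal E}\inner{a,R_\pm}^2\le10N\,\E\|R_\pm\|^2$. Since $\theta\le\tau(N^{-1/2}+\sqrt{l/m})$, Lemma \ref{lem:remainder} bounds this by $CN\theta^2\tau\gamma$. Also $\E f(x)^2=1$. Let $Y=|f(x)|+|\inner{a,R_+}|+|\inner{a,R_-}|$. The inequalities of Markov and Cauchy--Schwarz give
\[
\Pr\big(\mathcal E,\ Y\|G\|\ge\theta/6\big)\le\frac C\theta\sqrt{\frac KN}\big(1+\theta\sqrt{N\tau\gamma}\big)\le\frac C\tau+C\sqrt{\tau K\gamma}.
\]
On the rest of $\mathcal E$, the middle term of \eqref{eq:deep} determines the sign. \qed

\subsubsection{Proof of Lemma \ref{lem:remainder}}
Let $y=x+\theta u$ and $R_t^j=h_t^j(y)-h_t^j(x)-\theta X_t^ju$, so that $R^0=0$. Fix $j$ and $t$, and condition on $u$ and on the layers before $j$. Write $P=\hat h_t^j(x)$, $P'=\hat h_t^j(y)$ and $T=\theta\hat X_t^ju$, so that $\hat R_t^j=P'-P-T$. For a filter $g$, let $I$ and $I'$ be the indicators of $\inner{g,P}>0$ and $\inner{g,P'}>0$. The conditional mean of $\|R_t^j\|^2$ is
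\begin{equation}\label{eq:step}
2\,\E_g\big(I\inner{g,\hat R_t^j}+(I'-I)\inner{g,P'}\big)^2 .
\end{equation}

Let $\varphi=\Pr_g(I\ne I')$. On the event $I\ne I'$ we have $|\inner{g,P'}|\le|\inner{g,P'-P}|$. This event depends only on the direction of the projection of $g$ on the span of $P$ and $P'$. That direction is independent of the length of the projection and of the orthogonal component of $g$. Hence $\E_g1\{I\ne I'\}\inner{g,b}^2\le2\varphi\|b\|^2$ for every vector $b$. Also $2\E_gI\inner{g,b}^2\le\|b\|^2$ by symmetry. Expanding the square, we bound \eqref{eq:step} by
\[
\|\hat R_t^j\|^2+8\varphi\|\hat R_t^j\|\|P'-P\|+4\varphi\|P'-P\|^2\le\|\hat R_t^j\|^2+16\varphi\big(\|P'-P\|^2+\|T\|^2\big).
\]

For nonzero $P$ and $P'$, the angle between them is $\pi\varphi$. It follows that in all cases $\varphi\le2\|P'-P\|+1\{\|P\|<1/2\}$. Lemma \ref{lem:norms}, applied conditionally on $u$, gives
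\[
\E\|P'-P\|^4\le C\theta^4,\qquad\E\|T\|^4\le C\theta^4,\qquad\Pr(\|P\|<1/2)\le Cl/m .
\]
Thus $\E\varphi^2\le C(\theta^2+l/m)$. By Cauchy--Schwarz, $\max_t\E\|R_t^j\|^2$ grows by at most $C\theta^2(\theta+\sqrt{l/m})$ in each layer. The vector in the lemma is $\hat R^l_1$, so the lemma follows. \qed

\subsubsection{Proof of Lemma \ref{lem:spectrum}}
Define
\[
G_j=\frac1n\sum_t(X_t^j)^\top X_t^j,\qquad\nu_j=\E\|G_j\|^2,\qquad\kappa_j=\frac1{n^2}\sum_{t,t'}\E\inner{X_t^j,X_{t'}^j}^2 .
\]
Then $G_{l-1}=G$, $\nu_0=1/N$ and $\kappa_0=1/n$. Fix $1\le j<l$ and let $M_{tt'}=\hat X_t^j(\hat X_{t'}^j)^\top$. As the $\iota_{j,r}$ are permutations, $\frac1n\sum_t(\hat X_t^j)^\top\hat X_t^j=G_{j-1}$. Also, $\tr M_{tt'}$ is the average over $r$ of $\inner{X^{j-1}_{\iota_{j,r}(t)},X^{j-1}_{\iota_{j,r}(t')}}$. Hence
\[
\frac1{n^2}\sum_{t,t'}\E\|M_{tt'}\|^2=\nu_{j-1},\qquad\frac1{n^2}\sum_{t,t'}\E(\tr M_{tt'})^2\le\kappa_{j-1}.
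\]
Condition on the layers before $j$, and let $I_t$ be the indicator of $\inner{g,\hat h_t^j(x)}>0$. Recall that $\inner{g,Mg}$ has mean $\tr M$ and variance at most $2\|M\|^2$.

The matrix $G_j$ is an average of $d_j$ independent copies of $\frac2n\sum_tI_t(\hat X_t^j)^\top gg^\top\hat X_t^j$. A copy has mean $G_{j-1}$ and squared norm at most $\frac4{n^2}\sum_{t,t'}\inner{g,M_{tt'}g}^2$. Therefore
\[
\nu_j\le\nu_{j-1}+\frac4m(\kappa_{j-1}+2\nu_{j-1}).
\]
Similarly, $\inner{X_t^j,X_{t'}^j}$ is an average of $d_j$ independent copies of $2I_tI_{t'}\inner{g,M_{tt'}g}$. Put $b=|\tr M_{tt'}|+2\|M_{tt'}\|$. Since $\E_gI_tI_{t'}\le1/2$, Cauchy--Schwarz shows that the mean of a copy is at most $b$ in absolute value. Its second moment is at most $4b^2$. By Minkowski's inequality,
\[
\sqrt{\kappa_j}\le\sqrt{1+4/m}\,\big(\sqrt{\kappa_{j-1}}+2\sqrt{\nu_{j-1}}\big).
\]
Let $\nu=\max_{j<l}\nu_j$, which is finite. The second recursion gives $\kappa_j\le C(1/n+l^2\nu)$. The first then gives $\nu\le1/N+Cl/(nm)+C\nu l^3/m$. Since $l^3/m$ is small, we conclude that $\nu\le CK/N$. \qed

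\subsection{Proof of Theorem \ref{thm:toodeep}}
Let $\Psi(y)=\Phi(\sqrt d\,y)$ for $y\in\sphere^{d-1}$. If $y,y'$ are unit vectors at angle $\vartheta$ and $g$ is a standard Gaussian vector, then \cite{CS}
\[
\E\,\sigma(\inner{g,y})\sigma(\inner{g,y'})=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi\ge\cos\vartheta+\frac{\vartheta^3}C .
\]
By the law of large numbers, in the limit $m\to\infty$ a layer maps two unit vectors at distance $r$ to unit vectors at a distance $r'$ with $r'^2\le r^2-r^3/C$. This implies $1/r'\ge1/r+1/(2C)$. So $\|\Psi(y)-\Psi(y')\|$ converges in probability to a number that is at most $\min(\|y-y'\|,C/l)$.

With probability $1-o(1)$, the standard Gaussian matrices of all hidden layers have spectral norm at most $3\sqrt m$, and then $\Psi$ is $5^l$-Lipschitz. Fix $\epsilon>0$. Passing to a finite net, we get that with probability $1-o(1)$,
\[
\|\Psi(y)-\Psi(y')\|\le\min(\|y-y'\|,C/l)+\epsilon\qquad\text{for all }y,y'\in\sphere^{d-1}.
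\]
On these events the image of $\Psi$ has diameter at most $C/l+\epsilon$. Its covering number $\mathcal N(r)$ is at most $(1+C/r)^d$ for $r\ge2\epsilon$, and at most $(1+C5^l/r)^d$ for all $r$. Fix $y_0\in\sphere^{d-1}$ and take $\epsilon$ small in terms of $l$. Dudley's inequality \cite[Section 8.1]{V} gives
\[
\E_a\sup_y|\inner{a,\Psi(y)-\Psi(y_0)}|\le C\int_0^{C/l+\epsilon}\sqrt{\log\mathcal N(r)}\,dr\le\frac{C\sqrt{d\log l}}l=:\mu .
\]
So the supremum is less than $\sqrt\mu$ except with probability $\sqrt\mu+o(1)$. On the other hand, $\inner{a,\Psi(y_0)}$ converges in distribution to a standard Gaussian, so its absolute value exceeds $\sqrt\mu$ except with probability $\sqrt\mu+o(1)$. When both hold, $f$ has constant sign on the sphere, and by homogeneity on $\reals^d\setminus\{0\}$. \qed

\section{Linearity of random networks along $v$}\label{sec:linear}
It remains to prove Lemma \ref{lem:linear}. We return to the network \eqref{eq:net} and the notation of Section \ref{sec:moments}.

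\subsection{Random signs}
Let $\varepsilon_c^j$, for $1\le j<l$ and $c\in[d_j]$, be independent uniform signs, independent of the weights. Let $E_j$ multiply channel $c$ by $\varepsilon_c^j$, and let $E_0$ and $E_l$ be identities. The matrices $\tilde A_j=E_jA_jE_{j-1}$ have the same joint law as the $A_j$, and $\tilde A_l\cdots\tilde A_1=v^\top$.

Let $\tilde z^j$ be given by \eqref{eq:net} with the weights $\tilde A_j$. From now on, $z^j$ denotes $E_j\tilde z^j$. Since $\phi_j$ is even,
\[
z^1(y)=A_1y,\qquad z^{j+1}=A_{j+1}\big(z^j+E_j\phi_j(z^j)\big).
\]
The pair $(z^l,v)$ has the same law as the original pair $(f,v)$, so it suffices to prove the lemma for $f=z^l$. The advantage is that $v$ does not depend on the signs.

Let $y,y'$ be inputs that may depend on $A_1,\ldots,A_l$, but not on the signs. Put $\Delta^j=z^j(y)-z^j(y')$ and $\psi^j=\phi_j(z^j(y))-\phi_j(z^j(y'))$. Then $|\psi^j|\le\lambda|\Delta^j|$ entrywise, and
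\begin{equation}\label{eq:expand}
\Delta^k=B^{k,0}(y-y')+\sum_{j=1}^{k-1}\sum_c\varepsilon_c^jB^{k,j}_{\cdot c}\psi_c^j .
\end{equation}
The vector $\psi^j$ involves only the signs of layers before $j$. So the terms of \eqref{eq:expand} are orthogonal with respect to the expectation $\E_\varepsilon$ over the signs. Thus, for every matrix $T$ that does not depend on the signs,
\begin{equation}\label{eq:orth}
\E_\varepsilon\|T\Delta^k\|^2=\|TB^{k,0}(y-y')\|^2+\sum_{j=1}^{k-1}\sum_c\E_\varepsilon\|TB^{k,j}_{\cdot c}\psi_c^j\|^2 .
\end{equation}
Each nonlinear term here involves just one block column. This is what allows arbitrary widths.

For a random vector $\omega\in\reals_+^{d_k}$ with $1\le k<l$, define
\[
[\omega]=\sum_c\|\omega_c\|_{L^p}+2p\big\|\max_c\omega_c\big\|_{L^p}.
\]
Since $d_k\ge p$, we have $2pd_k^{1/p}\le2p^{1/p}d_k\le3d_k$. Hence
\begin{equation}\label{eq:weights}
[\omega]\le4d_k\max_c\|\omega_c\|_{L^p}.
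\end{equation}

\begin{lemma}\label{lem:lip}
Let $y$, $y'$ and a scalar $Z\ge0$ be functions of $A_1,\ldots,A_l$, and put
\[
D=\max_{1\le j<l}\ \max_{c\in[d_j]}\big\|Z\,\|B^{j,0}_{c\cdot}(y-y')\|^2\big\|_{L^2}.
\]
If $1\le k<l$ and $\omega\in\reals_+^{d_k}$ is a function of $A_{k+1},\ldots,A_l$, then $\E\,Z\sum_c\omega_c\|\Delta_c^k\|^2\lesssim[\omega]D$.
\end{lemma}
\begin{proof}
We prove the bound $L^k[\omega]D$, with $L=6+24\lambda^2$, by induction on $k$. For $1\le j<k$ let
\[
\omega^j_c=\Big\|\sum_i\omega_i(B^{k,j}_{ic})^\top B^{k,j}_{ic}\Big\|_\spec ,
\]
which is a function of $A_{j+1},\ldots,A_l$. Since $\omega$ is independent of $B^{k,j}$, Lemma \ref{lem:est}(a) gives $\|\omega_c^j\|_{L^p}\le3^{k-j}[\omega]/d_j$. By \eqref{eq:weights}, $[\omega^j]\le4\cdot3^{k-j}[\omega]$.

Apply \eqref{eq:orth} with the matrix $T$ that multiplies channel $i$ by $\sqrt{\omega_i}$. Multiply by $Z$ and take expectations. The first term contributes at most $[\omega]D$, by Cauchy--Schwarz. With the induction hypothesis we get
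\[
\E\,Z\sum_c\omega_c\|\Delta_c^k\|^2\le[\omega]D+\lambda^2\sum_{j=1}^{k-1}\E\,Z\sum_c\omega_c^j\|\Delta_c^j\|^2
\le[\omega]D\Big(1+4\lambda^2\sum_{j=1}^{k-1}3^{k-j}L^j\Big).
\]
The last factor is at most $1+24\lambda^2L^{k-1}\le L^k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}
Given $A_2,\ldots,A_l$, the $d$ channels of $v$ are independent centered Gaussian vectors with covariance $\Sigma_0/d$. We have $\|\Sigma_0\|^2\le\|\Sigma_0\|_\spec\tr\Sigma_0$ and $\|\Pi_0\|_\spec\le1/w$. So Lemma \ref{lem:est}(c) gives
\[
\E(\|v\|^2-1)^2=\E(\tr\Sigma_0-1)^2+\frac2d\E\|\Sigma_0\|^2\lesssim\delta^2+\frac{1/w+\delta}d\lesssim\eta .
\]
This is the first claim.

For the second, take $y=x+sv$ and $y'=x$ in the definitions of $\Delta^j$ and $\psi^j$. By \eqref{eq:expand} with $k=l$ and orthogonality,
\[
\E\big(f(x+sv)-f(x)-s\|v\|^2\big)^2=\sum_{j=1}^{l-1}\sum_c\E\inner{b_c^j,\psi_c^j}^2 .
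\]
So the second claim follows from the first and the next two lemmas.

\begin{lemma}\label{lem:energy}
For $1\le j<l$ we have $\displaystyle\frac1{d_j}\sum_c\E\inner{\psi_c^j,\Sigma_j\psi_c^j}\lesssim\eta s^2$.
\end{lemma}

\begin{lemma}\label{lem:loo}
For $1\le j<l$ we have $\displaystyle\sum_c\E\inner{b_c^j,\psi_c^j}^2\lesssim\frac1{d_j}\sum_c\E\inner{\psi_c^j,\Sigma_j\psi_c^j}+\delta^2s^2$.
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:energy}}
The number $\|B^{j,0}_{c\cdot}v\|^2$ is a $1\times1$ positive polynomial, and its scalar version is at most $\|(B^{j,0}_{c\cdot})^\circ\|^2\|v^\circ\|^2$. By Lemma \ref{lem:wick}, \eqref{eq:chi} and Cauchy--Schwarz, its $L^2$ norm is $\lesssim1$. So Lemma \ref{lem:lip} applies with $Z=1$ and $D\lesssim s^2$.

Put $\mathcal D_j=d_j^{-1}\sum_c\E\inner{\Delta_c^j,\Pi_j\Delta_c^j}$. Suppose that matrices $M_c$ are functions of $A_{j+1},\ldots,A_l$ and satisfy $\|M_c-\Pi_j/d_j\|_{L^p}\lesssim\delta/d_j$. Apply Lemma \ref{lem:lip} and \eqref{eq:weights} with $\omega_c=\|M_c-\Pi_j/d_j\|_\spec$. As $\Pi_j$ is diagonal and $|\psi^j|\le\lambda|\Delta^j|$, we obtain
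\begin{equation}\label{eq:form}
\sum_c\E\inner{\psi_c^j,M_c\psi_c^j}\le\lambda^2\mathcal D_j+\lambda^2\,\E\sum_c\omega_c\|\Delta_c^j\|^2\le\lambda^2\mathcal D_j+C_\lambda^l\delta s^2 .
\end{equation}
By Lemma \ref{lem:est}(b) and (c), this applies to $M_c=H^{k,j}_{cc}$ and to $M_c=\Sigma_j/d_j$.

Now use \eqref{eq:orth} with $T=(I\otimes\Pi_k/d_k)^{1/2}$, where $1\le k<l$. With Lemma \ref{lem:est}(d) and \eqref{eq:form}, it gives
\[
\mathcal D_k=s^2\,\E\inner{v,H^{k,0}v}+\sum_{j=1}^{k-1}\sum_c\E\inner{\psi_c^j,H^{k,j}_{cc}\psi_c^j}\le C_\lambda^l\eta s^2+\lambda^2\sum_{j=1}^{k-1}\mathcal D_j .
\]
By induction, $\mathcal D_k\le(1+\lambda^2)^{k-1}C_\lambda^l\eta s^2\lesssim\eta s^2$. The lemma now follows from \eqref{eq:form} with $M_c=\Sigma_j/d_j$. \qed

\subsubsection{Proof of Lemma \ref{lem:loo}}
The vector $\psi_c^j$ depends on $b_c^j$ only through $v$, so we remove the contribution of channel $c$ from $v$. Fix $j$ and write $v=\sum_cu_c$, where $u_c=(B^{j,0}_{c\cdot})^\top b_c^j$. Put
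\[
\psi'_c=\phi_j\big(z_c^j(x+sv-su_c)\big)-\phi_j\big(z_c^j(x)\big).
\]
Neither $v-u_c$ nor the function $z^j$ involves the block column $(A_{j+1})_{\cdot c}$. Given the signs and all the other weights, $\psi'_c$ is therefore fixed, while $b_c^j$ is a centered Gaussian vector with covariance $\Sigma_j/d_j$. Hence
\[
\E\inner{b_c^j,\psi'_c}^2=\frac1{d_j}\E\inner{\psi'_c,\Sigma_j\psi'_c}\le\frac2{d_j}\E\inner{\psi_c^j,\Sigma_j\psi_c^j}+\frac2{d_j}\E\,\tr(\Sigma_j)\|\psi_c^j-\psi'_c\|^2 .
\]
Recall that $\tr\Sigma_j=\|b^{j+1}\|^2$, and put $Z=\|b_c^j\|^2+\|b^{j+1}\|^2/d_j$. Writing $\psi_c^j=\psi'_c+(\psi_c^j-\psi'_c)$, we get
\begin{equation}\label{eq:loo}
\E\inner{b_c^j,\psi_c^j}^2\le\frac4{d_j}\E\inner{\psi_c^j,\Sigma_j\psi_c^j}+4\lambda^2\,\E\,Z\big\|z_c^j(x+sv)-z_c^j(x+sv-su_c)\big\|^2 .
\end{equation}

We bound the last term by Lemma \ref{lem:lip}, applied to the inputs $x+sv$ and $x+sv-su_c$. We take for $\omega$ the $c$-th coordinate vector, so that $[\omega]=1+2p$. To estimate $D$, note that for all $k$ and $i$ the number $Z\|B^{k,0}_{i\cdot}u_c\|^2$ is a $1\times1$ positive polynomial. Its scalar version is at most
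\[
Z^\circ\cdot\big((b_c^j)^\circ\big)^2\cdot\|(B^{k,0}_{i\cdot})^\circ\|^2\cdot\|(B^{j,0}_{c\cdot})^\circ\|^2 .
\]
We have $((b_c^j)^\circ)^2\sim\chi_1\chi_{d_{j+1}}\cdots\chi_{d_{l-1}}/d_j$. Together with \eqref{eq:chi}, this shows that the first two factors have $L^8$ norm $\lesssim1/d_j$ and the last two have $L^8$ norm $\lesssim1$. By Lemma \ref{lem:wick} and H\"older's inequality, $D\lesssim s^2/d_j^2$. So the last term of \eqref{eq:loo} is $\lesssim ps^2/d_j^2$. Its sum over $c$ is $\lesssim ps^2/d_j\le\delta^2s^2$. This proves Lemma \ref{lem:loo}, and with it Lemma \ref{lem:linear} and Theorem \ref{thm:main}. \qed

\end{document}
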